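# Communication lower bounds for assortment planning under the multichannel attraction model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vasilyev, Maier and Seifert showed numerically that, under their multichannel attraction model (MAM), planning assortments jointly is more profitable than planning each channel separately. We determine how far separate planning can be improved in the worst case. Consider two channels with unconstrained assortments and the same unit margins. Each channel manager knows only her own customers' demand parameters, and at most a share β of the customers who look elsewhere for a missing product try the other channel. Siloed planning earns at least 1/(1+β) of the optimal profit, and no method without communication guarantees more. If each manager announces one number, a randomized rule earns at least 1/(2−e^{−β}) of the optimum in expectation. Our main result is that this ratio is a sharp threshold: improving it by any constant requires a number of bits linear in the number of products, even when the parameters lie in a suitable fixed range. At β = 1 the two ratios are 1/2 and e/(2e−1) ≈ 0.613. We also give bounds for channel-dependent margins and for more than two channels.

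**Keywords:** Retailing; Omnichannel; Assortment optimization; Communication complexity

## 1. Introduction

Stores and online shops are often planned by separate teams, each with its own demand estimates. Their decisions interact, because a customer who misses a product in one channel may buy it in the other. A retailer can respond by pooling all product-level estimates and solving one optimization problem. It may also hope that exchanging a few aggregate figures will achieve nearly as much.

Vasilyev, Maier, & Seifert (2023) introduced the multichannel attraction model (MAM) to describe such switching. They compared joint optimization with siloed planning, in which each channel ignores the other. On random instances, joint optimization gained 1.8–1.9% on average and at most 6.7%. This leaves two questions. How large can the gain be? And how much of it could a better decentralized method obtain?

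This paper answers both questions for two channels with equal margins and unconstrained assortments. Let β bound the switching proportion of the MAM. The best worst-case guarantee takes three values as communication grows. It is 1/(1+β) without communication, so siloed planning is optimal among silent methods. It rises to 1/(2−e^{−β}) once each manager announces one number. It then stays there until the number of bits is proportional to the number of products, which for bounded parameters is the order needed to transmit all the data. The lower bounds allow randomization, any number of rounds and unlimited computation, and they use no complexity assumption.

We also find the exact worst case of siloed planning for channel-dependent margins, and the exact threshold for a range of such margins. With equal margins and many channels, we show that sublinear communication adds almost nothing to the siloed guarantee.

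Section 2 reviews related work and Section 3 sets up the model. Section 4 gives the protocols and Section 5 the matching lower bounds. Section 6 contains the extensions, and Section 7 concludes. All proofs are in the appendices.

## 2. Theoretical background and related literature

### 2.1. Attraction models

In the general attraction model of Gallego, Ratliff, & Shebalov (2015), a product that is not offered keeps part of its attractiveness. The MAM sends part of the resulting demand to the retailer's other channel. Vasilyev et al. (2023) formulate the joint problem as a mixed integer program. Their Proposition 4 shows that one channel can be optimized by sorting when the other offers everything, and our protocols use best responses of this kind. Vasilyev, Maier, & Seifert (2025) add store networks and inventory decisions. We know of no published worst-case bound for decentralized planning under the MAM.

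Assortments defined by a margin cutoff were analyzed by Rusmevichientong, Shmoys, Tong, & Topaloglu (2014) and by Berbeglia & Joret (2020). From the tight examples in this literature we borrow geometric margins combined with rapidly growing weights. Our random cutoff follows a truncated equal-revenue distribution, a standard device in pricing.

### 2.2. Decentralized planning and communication

Cachon & Kök (2007) and Kök & Xu (2011) compare centralized and decentralized assortment decisions when the decision makers have different objectives. Our managers share one objective and differ only in what they know, as in Papadimitriou & Yannakakis (1991).

Nisan & Segal (2006) and Dobzinski, Nisan, & Oren (2014) prove communication lower bounds for allocation problems. Hiding valuable items among decoys is a familiar technique from that line of work. Essaidi (2026) studies what threshold messages recover in a complementary allocation problem. These results concern other objectives and give no bounds for the MAM.

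## 3. Decentralized planning model

### 3.1. Model formulation

Let $\mathcal N=\{1,\dots,n\}$ be the products, $c\in\{1,2\}$ a channel and $\bar c$ the other channel. Product $j$ has unit margin $r_{cj}>0$ in channel $c$. Customers who start in channel $c$ are of type $c$. Their data are a volume $\Lambda^{(c)}>0$, a no-purchase weight $v_0^{(c)}>0$, and nonnegative triples $(v_j^{(c)},u_j^{(c)},w_j^{(c)})$ with $u_j^{(c)}+w_j^{(c)}\le v_j^{(c)}$. We drop the superscript when the type is clear.

If channel $c$ offers $S$ and channel $\bar c$ offers $T$, the MAM profit per type-$c$ customer is

$$P_c(S,T)=\frac{\sum_{j\in S}r_{cj}v_j+\sum_{j\in T\setminus S}r_{\bar cj}u_j}{D_c(S)},\qquad D_c(S)=v_0+\sum_{j\in S}v_j+\sum_{j\notin S}(u_j+w_j).\tag{1}$$

This is nondecreasing in $T$. The total profit is $\Pi=\sum_c\Lambda^{(c)}P_c(S_c,S_{\bar c})$, and OPT is its maximum over all $S_1,S_2\subseteq\mathcal N$.

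Fix $\beta\in(0,1]$ and $\rho\ge1$. For $B\ge2$, let $\mathcal I(n,B)$ be the class of $n$-product instances whose margins and nonzero data lie in $[1/B,B]$ and satisfy

$$u_j^{(c)}\le\beta\,(u_j^{(c)}+w_j^{(c)}),\qquad r_{cj}\le\rho\,r_{\bar cj}\qquad\text{for all }c,j.$$

The case $\beta=1$ places no restriction on switching. The case $\rho=1$, which we call *equal margins*, means that each product has the same margin in both channels.

The class and the margins are public, but only manager $c$ knows the type-$c$ data. In an *$L$-bit protocol*, the managers share a random string and exchange at most $L$ bits in any number of rounds. For each random string there are thus at most $2^L$ transcripts. Manager $c$ then chooses $S_c$ from her data, the public information, the random string and the transcript.

A protocol has *guarantee* $\alpha$ if $\mathbb E[\Pi]\ge\alpha\,\mathrm{OPT}$ on every instance of the class. We say that guarantee $\alpha$ *requires linear communication* if there are $B$, $n_0$ and $\delta>0$ such that, for all $n\ge n_0$, no protocol with at most $\delta n$ bits has guarantee $\alpha$ on $\mathcal I(n,B)$.

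### 3.2. Model discussion

Let $R_c=\max_SP_c(S,\emptyset)$, attained at $S_c^0$. *Siloed planning* offers $(S_1^0,S_2^0)$ and collects whatever cross-channel sales result. This is the benchmark of Vasilyev et al. (2023), and it is a 0-bit protocol. The ratio $u_j/(u_j+w_j)$ is the switching proportion varied in their sensitivity analysis.

Neither manager has to announce her assortment, so our lower bounds do not come from the length of the output. They cover any exchange of aggregate figures, samples or short product lists. The managers cooperate, so the bounds also apply to any incentive scheme that uses the same amount of communication.

## 4. Cutoff protocols

For $p\ge0$, define

$$A_c(p)=\{j:r_{cj}\ge p\},\qquad G_c(p)=\max_SP_c\big(S,A_{\bar c}(p)\big).$$

Manager $c$ can compute $G_c(p)$ on her own. Since $A_{\bar c}(0)=\mathcal N$,

$$\mathrm{OPT}\le\sum_c\Lambda^{(c)}G_c(0).\tag{2}$$

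In *plan $(h,p)$*, channel $h$ acts as a helper and offers $S_h^0\cup A_h(p)$. The other channel offers a set attaining $G_{\bar h}(p)$.

**Lemma 1.** *Let $\tau=\rho\beta$.*

1. *Plan $(h,p)$ earns at least $\min\{p,R_h\}$ per type-$h$ customer and at least $G_{\bar h}(p)$ per type-$\bar h$ customer.*
2. *If $p\ge\rho R_c$, then $G_c(p)\le\max\{1,\tau\}R_c$.*
3. *If a random variable $Z\ge0$ satisfies $q\Pr(Z>q)\le a$ for all $q>0$, then $G_c(0)\le\beta a+\mathbb E[G_c(Z)]$.*

The proof is in Appendix A. For equal margins, put $\gamma=e^{-\beta}$ and consider the following protocol.

1. The managers announce $R_1$ and $R_2$. Let $m$ be the smaller value.
2. With probability $\gamma/(2-\gamma)$, a channel that announced $m$ helps with cutoff $m$.
3. Otherwise a uniformly random channel helps, with a cutoff drawn from $[\gamma m,m]$ with density proportional to $p^{-2}$.

With exact announcements, this protocol has guarantee

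$$\alpha^*(\beta)=\frac1{2-e^{-\beta}}.$$

Rounding the announcements gives part (b) of the next theorem, which is proved in Appendix B.

**Theorem 1.** *Let $\rho=1$, $\varepsilon\in(0,1)$ and $b=\log(2+\varepsilon^{-1}\log B)$. On every class $\mathcal I(n,B)$:*

*(a) siloed planning has guarantee $1/(1+\beta)$;*

*(b) an $O(b)$-bit protocol has guarantee $\alpha^*(\beta)-\varepsilon$;*

*(c) an $O(nb)$-bit protocol has guarantee $1-\varepsilon$.*

## 5. Lower bounds

Our main result shows that neither of the first two guarantees can be improved without moving to the next level of communication.

**Theorem 2.** *Let $\rho=1$, $\beta\in(0,1]$ and $\varepsilon>0$.*

*(a) For all sufficiently large $B$ and $n$, no 0-bit protocol has guarantee $1/(1+\beta)+\varepsilon$ on $\mathcal I(n,B)$.*

*(b) Guarantee $\alpha^*(\beta)+\varepsilon$ requires linear communication.*

The proof is in Appendix C. In the instances for part (b), each customer type would switch channels for a small hidden set of products. The other channel could carry that set almost for free. Without knowing the set, it must also carry many decoys, which draw its own customers away from high-margin products.

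The margins are spaced so that this trade is exactly neutral. Carrying the decoys down to margin $q$ lowers the helper's profit from 1 to $q$ and raises the other type's profit from 1 to $2-q$. The total stays at 2, whereas an informed planner earns almost $2-e^{-\beta}$ from each type.

**Table 1.** Best worst-case guarantees for two channels with equal margins.

| $\beta$ | No communication | Sublinear communication | Share of the gap to 1 closed |
|---|---|---|---|
| 0.10 | 0.909 | 0.913 | 4% |
| 0.25 | 0.800 | 0.819 | 9% |
| 0.50 | 0.667 | 0.718 | 15% |
| 1.00 | 0.500 | 0.613 | 23% |

**Remark 1.** Since $2-e^{-\beta}=1+\beta-\beta^2/2+O(\beta^3)$, sublinear communication recovers none of the worst-case siloed loss to first order in $\beta$.

**Remark 2.** The hard instances are extreme: $B$ is large and $\delta$ is small, although neither depends on $n$. Theorem 2 limits what can be guaranteed and is consistent with small gains on random instances.

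## 6. Extensions

### 6.1. Channel-dependent margins

When margins differ, a channel may drop a popular product in order to sell it more profitably in the other channel. Put

$$\kappa=\rho\beta+\max\{1,\rho\beta\}.$$

**Theorem 3.** *Let $\rho\ge1$, $\beta\in(0,1]$, and let $\varepsilon$ and $b$ be as in Theorem 1.*

*(a) Siloed planning has guarantee $1/\kappa$, and no larger constant holds for all $n$ and $B$.*

*(b) A 0-bit protocol has guarantee $1/2$.*

*(c) Guarantee $\kappa/(2\kappa-1)+\varepsilon$ requires linear communication.*

*(d) If $\beta\le1/2$ and $\rho\ge1/(1-\beta)$, an $O(b)$-bit protocol has guarantee $\kappa/(2\kappa-1)-\varepsilon$.*

The proof is in Appendix D. Parts (c) and (d) give the exact threshold in the stated range. As $\rho\to\infty$, siloed planning becomes arbitrarily bad, and the best guarantee with sublinear communication tends to $1/2$.

### 6.2. More than two channels

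In the $K$-channel MAM (Vasilyev et al., 2023, Appendix A), the weight $u_j^{(c)}=\sum_{d\ne c}u_{dj}^{(c)}$ is split among destination channels. The cross-channel term in (1) becomes $\sum_{d\ne c}\sum_{j\in S_d\setminus S_c}r_{dj}u_{dj}^{(c)}$. Our definitions carry over, with all managers seeing every message.

**Theorem 4.** *With $K\ge2$ channels and equal margins, siloed planning has guarantee $1/(1+\beta)$. For every $\varepsilon>0$, guarantee $1/(1+\beta-\beta/K)+\varepsilon$ requires linear communication.*

The proof is in Appendix E. The worst-case benefit of sublinear communication therefore vanishes as $K$ grows.

## 7. Conclusions and future work

For two channels with equal margins, joint optimization can outperform siloed planning by a factor approaching $1+\beta$, and never by more. One announced number per channel reduces this factor to $2-e^{-\beta}$. Any further constant reduction requires communication proportional to the size of the catalog.

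We have not determined the exact threshold for $\rho>1$ outside the range of Theorem 3(d), or for a fixed $K\ge3$. Shelf-space constraints are also open, since a helper may then be unable to offer every product above a cutoff.

## Appendix A. Proof of Lemma 1

Fix a type $c$. For $t\ge0$, let $\Phi_t(S)=\sum_{j\in S}r_{cj}v_j-tD_c(S)$. Adding a product with $r_{cj}\ge t$ increases $\Phi_t$ by

$$r_{cj}v_j-t(v_j-u_j-w_j)\ \ge\ r_{cj}(u_j+w_j)\ \ge\ r_{\bar cj}u_j/\tau\ \ge\ 0.\tag{A.1}$$

*Part 1.* Take $c=h$ and $t=\min\{p,R_h\}$. Then $\Phi_t(S_h^0)\ge0$, and (A.1) gives $\Phi_t(S_h^0\cup A_h(p))\ge0$. Both claims now follow because (1) is nondecreasing in $T$.

*Part 2.* Let $S$ attain $G_c(p)$ and put $J=A_{\bar c}(p)\setminus S$. Every $j\in J$ has $r_{cj}\ge p/\rho\ge R_c$. By the definition of $R_c$ and (A.1),

$$0\ge\Phi_{R_c}(S\cup J)\ge\sum_{j\in S}r_{cj}v_j+\frac1\tau\sum_{j\in J}r_{\bar cj}u_j-R_cD_c(S).$$

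So the numerator of $P_c(S,A_{\bar c}(p))$ is at most $\max\{1,\tau\}R_cD_c(S)$.

*Part 3.* Let $S$ attain $G_c(0)$. Since $\sum_{j\notin S}u_j\le\beta D_c(S)$,

$$G_c(0)-\mathbb E\big[P_c(S,A_{\bar c}(Z))\big]=\frac{\sum_{j\notin S}u_j\,r_{\bar cj}\Pr(Z>r_{\bar cj})}{D_c(S)}\le\beta a.$$

Finally, $P_c(S,A_{\bar c}(Z))\le G_c(Z)$. ∎

## Appendix B. Proof of Theorem 1

*Part (a).* Apply parts 2 and 3 of Lemma 1 with the constant $Z=\rho R_c$. For any $\rho$, this gives

$$G_c(0)\le\tau R_c+\max\{1,\tau\}R_c=\kappa R_c.\tag{B.1}$$

Siloed planning earns at least $\sum_c\Lambda^{(c)}R_c$, so by (2) it has guarantee $1/\kappa$. For $\rho=1$ we have $\kappa=1+\beta$.

*Part (b).* If $v_j^{(c)}=0$ for every product, then $R_c=0$. Otherwise $1/(2B^3)\le R_c\le B$, where the lower bound comes from offering $\mathcal N$. Each manager announces zero or $R_c$ rounded up to an integer power of $1+\varepsilon$. This takes $O(b)$ bits.

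Let $m$ be the smaller announcement, and relabel the channels so that channel 1 made it. If $m=0$, type 1 never buys, and the managers use plan $(1,0)$, which is optimal. Otherwise they follow steps 2 and 3 of the protocol. In that case

$$R_1\le m,\qquad\min\{p,R_h\}\ge\frac p{1+\varepsilon}\quad\text{for all }p\le m\text{ and }h\in\{1,2\}.\tag{B.2}$$

Let $\nu$ be the measure with density $\gamma m/p^2$ on $[\gamma m,m]$. Its mass is $1-\gamma$, and $\int p\,d\nu=\beta\gamma m$. Let $Z$ have law $\nu$ plus an atom of mass $\gamma$ at $m$. Then $q\Pr(Z>q)\le\gamma m$ for all $q$, so part 3 of Lemma 1 gives

$$G_c(0)\le\int p\,d\nu+\int G_c(p)\,d\nu+\gamma\,G_c(m).\tag{B.3}$$

Multiply the protocol's probabilities by $2-\gamma$. It then puts measure $\nu$ on the plans $(1,p)$, measure $\nu$ on the plans $(2,p)$, and mass $\gamma$ on plan $(1,m)$. By part 1 of Lemma 1 and (B.2), type $c$ collects each term of (B.3), up to a factor $1+\varepsilon$:

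- The plans $(c,p)$ supply the first term.
- The plans $(\bar c,p)$ supply the second.
- Plan $(1,m)$ supplies the third. For $c=2$ this is immediate. For $c=1$ it holds because $G_1(m)\le R_1\le m$ by part 2 of Lemma 1.

The expected profit per type-$c$ customer is therefore at least $G_c(0)/((1+\varepsilon)(2-\gamma))$. By (2), the guarantee is $\alpha^*/(1+\varepsilon)\ge\alpha^*-\varepsilon$. With exact announcements, the factor $1+\varepsilon$ disappears.

*Part (c).* Put $\eta=\varepsilon/3$. Manager 1 sends her $3n+2$ numbers, with each nonzero one rounded up to a power of $1+\eta$. Manager 2 maximizes the formula for $\Pi$ with these numbers and sends back $S_1$. The rounded objective is always between $(1+\eta)^{-1}$ and $(1+\eta)^2$ times the true one. The guarantee is thus $(1+\eta)^{-3}\ge1-\varepsilon$. ∎

## Appendix C. Proof of Theorem 2

### C.1. Common tools

Each construction uses integers $H\ge2$ and $N\ge H$. A *block* $E$ is a set of products split into $N$ groups of equal size. Its *hidden set* $X$ contains one uniformly random product from each group. All these choices are independent, and the margins do not depend on them. An assortment *covers* $E$ if it contains at least $|E|/H$ products of $E$.

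**Lemma 2.** *Suppose that manager $d$'s data are independent of $X$ and that the protocol uses $L\le N/H^2$ bits. Except with probability at most $e^{-N/H^2}$, either $S_d$ covers $E$ or $|S_d\cap X|\le2N/H$.*

*Proof.* Condition on the random string and on manager $d$'s data. Then $S_d$ belongs to a family of at most $2^L$ sets that does not depend on $X$. For a fixed set $S$ that does not cover $E$, the count $|S\cap X|$ is a sum of $N$ independent indicators with total mean below $N/H$. By Hoeffding's (1963) inequality, it exceeds its mean by $N/H$ with probability at most $e^{-2N/H^2}$. A union bound finishes the proof. ∎

We call it the *good event* when the conclusion of Lemma 2 holds for every block to which we apply it.

We need two bounds on (1). Put $\tilde v_j=v_j-u_j-w_j\ge0$. The first bound is

$$P_c(S,T)\le\max\Big\{1,\frac W{D_c(\emptyset)}\Big\},\qquad W=\sum_{j\in S}(r_{cj}v_j-\tilde v_j)+\sum_{j\in T\setminus S}r_{\bar cj}u_j.\tag{C.1}$$

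Indeed, $D_c(S)=D_c(\emptyset)+\sum_{j\in S}\tilde v_j$. So if $P_c(S,T)=g>1$, then

$$gD_c(\emptyset)=\sum_{j\in S}(r_{cj}v_j-g\tilde v_j)+\sum_{j\in T\setminus S}r_{\bar cj}u_j\le W.$$

For the second bound, suppose that $r_{1j}=r_{2j}$ whenever $u_j^{(c)}>0$. Then for all $q\ge0$,

$$P_c(S,T)\le q+\frac{\sum_{j:\,r_{cj}>q}r_{cj}v_j}{D_c(S)}.\tag{C.2}$$

A product with margin at most $q$ contributes to the numerator of (1) at most $q$ times its contribution to $D_c(S)$. Any other product contributes at most $r_{cj}v_j$. This proves (C.2).

Each construction has $CN$ products and nonzero data in a range $[1/B,B]$, where $C$ and $B$ do not depend on $N$. Given a large $n$, take $N=\lfloor n/C\rfloor$ and pad the catalog with products of margin 1 and zero weights. Lemma 2 then applies to protocols with at most $\delta n$ bits, where $\delta=1/(2CH^2)$. A guarantee holds on every instance, so it also holds on average over the hidden sets. It therefore suffices to bound the expected profit on a random instance.

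### C.2. Proof of part (b)

Fix an integer $k\ge1$ and put $q_i=(1+\beta/k)^{-i}$ for $0\le i\le k$. Since $\beta q_i/k=q_{i-1}-q_i$,

$$\frac\beta k\sum_{i=1}^tq_i=1-q_t\qquad(0\le t\le k).\tag{C.3}$$

Take $H\ge\max\{3k,\,1/(1-q_1)\}$. There are $kN$ *anchor* products of margin $H$. For each channel $c$ and each $1\le i\le k$, there is also a block $E_{ci}$ with margin $q_i$, group size $H^{5i}$ and hidden set $X_{ci}$. Type $c$ has $\Lambda=v_0=1$ and the following weights.

| Products | $(v,u,w)$ for type $c$ |
|---|---|
| anchors | $(1/H,\,0,\,0)$ |
| $X_{ci}$ | $(H,\,\beta,\,1-\beta)$ |
| $E_{ci}\setminus X_{ci}$ | $(0,\,0,\,0)$ |
| $E_{\bar ci}$ | $(1/H,\,0,\,0)$ |

Manager $c$'s data are independent of the sets $X_{\bar ci}$, so Lemma 2 applies to her and each block $E_{\bar ci}$.

*The optimum.* Let channel $c$ offer the anchors and $\bigcup_iX_{\bar ci}$. By (C.3), the numerator of $P_c$ is at least $kN+\beta N\sum_{i=1}^kq_i=kN(2-q_k)$. The denominator is $1+kN+2kN/H\le kN(1+3/H)$. Hence every instance has

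$$\mathrm{OPT}\ge\frac{2(2-q_k)}{1+3/H}.\tag{C.4}$$

*The gain from being helped.* Consider the protocol's output and write $P_c=P_c(S_c,S_{\bar c})$. In (C.1) we have $D_c(\emptyset)\ge kN$. An offered anchor contributes at most 1 to $W$. An offered product of $X_{ci}$ contributes $q_iH-(H-1)\le0$, and every other offered product also contributes at most 0. Thus

$$P_c\le1+\frac\beta{kN}\sum_{i=1}^kq_i\,|S_{\bar c}\cap X_{ci}|\le2.$$

Let $t_c$ be the largest $i$ for which $S_c$ covers $E_{\bar ci}$, with $t_c=0$ if there is none. On the good event, $|S_{\bar c}\cap X_{ci}|\le2N/H$ for all $i>t_{\bar c}$. By (C.3),

$$P_c\le2-q_{t_{\bar c}}+2/H.\tag{C.5}$$

*The cost of helping.* Suppose $t=t_c\ge1$. Covering $E_{\bar ct}$ forces $D_c(S_c)\ge NH^{5t-2}$. The products with positive type-$c$ weight and margin above $q_t$ are among the anchors, the sets $X_{ci}$, and the blocks $E_{\bar ci}$ with $i<t$. Their values $r_{cj}v_j$ sum to at most

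$$kN\,(1+H+H^{5t-6})\le3kNH^{5t-4}\le NH^{5t-3}.$$

By (C.2),

$$P_c\le q_{t_c}+1/H.\tag{C.6}$$

*Conclusion.* Suppose the good event holds. If $t_1=t_2=0$, then (C.5) gives $\Pi\le2+4/H$. Otherwise some $t_c\ge1$, and adding (C.6) for $c$ to (C.5) for $\bar c$ gives $\Pi\le2+3/H$.

The good event fails with probability at most $2ke^{-N/H^2}$, and $\Pi\le4$ always. So $\mathbb E[\Pi]\le2+5/H$ for large $N$. By (C.4), the guarantee is at most

$$\frac{(2+5/H)(1+3/H)}{2(2-q_k)}.$$

As $k\to\infty$, we have $q_k\to e^{-\beta}$. Choosing first $k$ and then $H$ large makes this bound smaller than $\alpha^*(\beta)+\varepsilon$. ∎

### C.3. Proof of part (a)

We build a ladder with levels $\ell=1,\dots,K$, which Appendix E also uses. Put $p_\ell=H^\ell$. Level $\ell$ has $N$ anchors of margin $Hp_\ell$. It also has a block $E_\ell$ with margin $(1-1/H)p_\ell$, group size $H^4$ and hidden set $X_\ell$. Set $E_0=X_0=\emptyset$.

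The *level-$\ell$ data* have $v_0=1$ and the following weights:

- $(1/H,0,0)$ on the level-$\ell$ anchors and on $E_{\ell-1}$;
- $(H,\beta,1-\beta)$ on $X_\ell$;
- zero on all other products.

Let $Y_\ell$ be the profit per level-$\ell$ customer, divided by $p_\ell$. For $\ell\ge2$, let $z_\ell$ indicate that the manager holding level $\ell$ covers $E_{\ell-1}$. Put $z_1=0$.

Measure margins in units of $p_\ell$, and let $T$ be the assortment to which level-$\ell$ customers switch. In (C.1), each offered level-$\ell$ anchor contributes at most 1 and every other offered product at most 0. So

$$Y_\ell\le1+\beta\,|T\cap X_\ell|/N\le2.$$

If $z_\ell=1$, the denominator in (1) is at least $NH^2$. Then (C.2) with $q=1/H$ gives $Y_\ell\le1/H+(N+NH)/(NH^2)\le3/H$.

Now suppose that $T$ is chosen by a manager holding level $\ell+1$. Her data are independent of $X_\ell$. On the good event, the two bounds give $Y_\ell\le1-z_\ell+\beta z_{\ell+1}+3/H$. Hence, for large $N$,

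$$\mathbb E[Y_\ell]\le1-\mathbb E[z_\ell]+\beta\,\mathbb E[z_{\ell+1}]+4/H.\tag{C.7}$$

An informed planner can let the holder of each level $i$ offer her anchors and $X_{i-1}$. This achieves

$$Y_\ell\ge\frac{1+\beta(1-1/H)}{1+3/H}.\tag{C.8}$$

To prove part (a), take $K=H+1$ and give level $\ell$ the volume $p_\ell^{-2}$. For $1\le\ell\le H$, let $I_\ell$ be the two-channel instance, on the whole catalog, whose customer types are levels $\ell$ and $\ell+1$. The odd level always belongs to channel 1.

Without communication, the holder of level $\ell$ acts identically in $I_{\ell-1}$ and $I_\ell$. So $\mathbb E[z_\ell]$ is the same in both. In $I_\ell$ we have $p_\ell\Pi=Y_\ell+Y_{\ell+1}/H\le Y_\ell+2/H$. Moreover,

$$\sum_{\ell=1}^H\big(\beta\,\mathbb E[z_{\ell+1}]-\mathbb E[z_\ell]\big)\le\mathbb E[z_{H+1}]\le1.$$

Averaging (C.7) shows that $p_\ell\,\mathbb E[\Pi]\le1+7/H$ on some $I_\ell$. On that instance, $p_\ell\,\mathrm{OPT}$ is at least the right side of (C.8). The resulting bound on the guarantee tends to $1/(1+\beta)$ as $H\to\infty$. ∎

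## Appendix D. Proof of Theorem 3

*Guarantees.* The guarantee in (a) was proved with (B.1). For (b), use plan $(h,0)$ with $h$ uniformly random, and apply Lemma 1 and (2).

For (d), note that $\kappa=\max\{1+\rho\beta,\,2\rho\beta\}$, so the hypotheses say exactly that $\rho\ge\kappa$. Then $\kappa\ge1+\kappa\beta$, that is, $\beta\le1-1/\kappa$. Define $m$, label the channels and treat $m=0$ as in Appendix B. Use plans $(1,m)$ and $(2,m)$ with probabilities proportional to $1$ and $1-1/\kappa$. By Lemma 1, (B.2) and (2), it suffices to show

$$G_2(0)\le G_2(m)+(1-1/\kappa)\,m,\qquad G_1(0)\le m+(1-1/\kappa)\,G_1(m).$$

The first inequality follows from part 3 of Lemma 1 with $Z=m$. For the second, let $Z=\rho m$ with probability $1/\kappa$, and $Z=m$ otherwise. Since $\rho\ge\kappa$, we may take $a=\rho m/\kappa$. Parts 2 and 3 of Lemma 1 give

$$G_1(0)\le\frac{\tau m}\kappa+\Big(1-\frac1\kappa\Big)G_1(m)+\frac{\max\{1,\tau\}\,m}\kappa=m+\Big(1-\frac1\kappa\Big)G_1(m).$$

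*Construction for (a) and (c).* Take $H\ge2\rho$ and $\lambda>0$. There are $N$ anchors and two blocks $E',E''$ with group size $H^3$ and hidden sets $X',X''$. Let $v_0=1$ for both types, $\Lambda^{(1)}=1$ and $\Lambda^{(2)}=\lambda/H^2$. Type 1 has zero weights outside $X'\cup X''$.

| Products | $(r_{1j},r_{2j})$ | Type 1 | Type 2 |
|---|---|---|---|
| anchors | $(H^2,H^2)$ | zero | $(1,0,0)$ |
| $E'$ | $(H,\rho H)$ | $\frac1H(1,\beta,1-\beta)$ on $X'$ | $(1/H,0,0)$ |
| $E''$ | $(1-\frac1H)(1,\rho)$ | $(H,\beta,1-\beta)$ on $X''$ | $(1/H,0,0)$ |

Let channel 2 offer the anchors and $X'\cup X''$. Let channel 1 offer $X'$ if $\tau<1$, and nothing otherwise. Both denominators are then at most $N(1+3/H)$, so

$$\mathrm{OPT}\ge\frac{\kappa+\lambda-\tau/H}{1+3/H}.\tag{D.1}$$

Now take arbitrary assortments and apply (C.1) to type 1, where $D_1(\emptyset)\ge N$. A product of $X'$ contributes 1 to $W$ if it is in $S_1$, and $\tau$ if it is in $S_2\setminus S_1$. For a product of $X''$, these contributions are 0 and at most $\tau$. Hence

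$$P_1\le\min\big\{\kappa,\ 1+\tau\,|S_2\cap(X'\cup X'')|/N\big\}.\tag{D.2}$$

We always have $P_2\le H^2$. If $S_2$ covers a block, then $D_2(S_2)\ge NH$, and (C.2) with $q=\rho H$ gives $P_2\le(\rho+1)H$.

*Part (c).* Put $\lambda=\kappa-1$. If $S_2$ covers a block, then $\Pi\le\kappa+\lambda(\rho+1)/H$. Otherwise, on the good event, $\Pi\le1+4\tau/H+\lambda=\kappa+4\tau/H$. Since $\Pi\le\kappa+\lambda$ always, $\mathbb E[\Pi]\le\kappa+O(1/H)$ for large $N$. The right side of (D.1) tends to $2\kappa-1$ as $H\to\infty$, which proves (c).

*Tightness in (a).* Put $\lambda=1/H$. Offering only the anchors shows that $R_2\ge H^2N/(N+1)>\rho H$. If $S_2^0$ contained a block product, removing it would increase $P_2$, so it contains none. By (D.2), siloed planning earns at most $1+1/H$. The right side of (D.1) tends to $\kappa$. ∎

## Appendix E. Proof of Theorem 4

With equal margins, the profit per type-$c$ customer is at most $G_c(0)$, computed with the total weights $u_j^{(c)}$. Siloed planning earns at least $R_c$ per type-$c$ customer. So (B.1) gives the guarantee $1/(1+\beta)$.

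For the lower bound, use the ladder of Appendix C.3 with $K$ levels. Channel $\ell$ holds level $\ell$, with volume $1/p_\ell$. For $\ell<K$, its customers switch only to channel $\ell+1$. At level $K$, replace the weights on $X_K$ by $(H,0,1)$, so that these customers never switch, and put $z_{K+1}=0$.

Then (C.7) holds at every level. Since $z_1=z_{K+1}=0$ and $\beta\le1$, summing gives $\mathbb E[\Pi]\le K(1+4/H)$. The informed planner achieves (C.8) at all levels below $K$ simultaneously, together with $Y_K\ge1/(1+3/H)$. Therefore

$$\mathrm{OPT}\ge\frac{K+(K-1)\beta(1-1/H)}{1+3/H}.$$

The resulting bound on the guarantee tends to $1/(1+\beta-\beta/K)$ as $H\to\infty$. ∎
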